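\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\G}{\mathcal{G}}

\title{Exact minimax rates for deep non-parametric logistic regression from case-control data and external summaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Case-control data determine a non-parametric logistic model only up to its intercept, and external covariate summaries can supply the missing information. We find the minimax risk of this problem, up to constant factors, as a joint function of the three sample sizes, the rarity of the outcome, the strength of the covariate effect and the number of summaries. A two-step estimator based on a deep neural network attains it. The result sharpens the error bound of Shi, Zheng and Yu by a power of the sample size, and it replaces their separation condition by the necessary condition that the regression function is not constant. It also shows that summaries can do more than identify the intercept. With enough controls and enough external information, the whole regression function is estimable at the parametric rate in the number of cases, in any dimension. We determine how many summaries are needed for identification and how many are worth as much as the individual external records.
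\end{abstract}

\noindent{\em MSC:} 62D05, 62G08, 62J12\\
{\em Some key words}: Calibration weighting; Case-control sampling; Data integration; Minimax lower bound; Neural network; Rare events.

\section{Introduction}\label{intro}

Let $Y\in\{0,1\}$ be a response and $X$ a vector of $p$ covariates. When cases ($Y=1$) are rare, it is common to sample $n_1$ cases and $n_0$ controls separately. Such data identify the log odds of $Y$ given $X$ only up to an additive constant \cite{prentice}. The constant can be recovered from information on the marginal law of $X$. For this purpose, \cite{quan} used an unlabeled sample in the linear logistic model, and \cite{wang} did so in the non-parametric model.

Shi, Zheng and Yu \cite{szy} observed that an estimate of a single mean $\E h(X)$ is enough, provided that the mean of $h$ differs between cases and controls. They estimate the case proportion from this summary and then train a multi-layer perceptron (MLP) with inverse probability weights. For a log odds function $g$ of smoothness $\beta$, their main theorem bounds the excess risk by a quantity whose best order is $n^{-\beta/(\beta+p)}$, up to logarithms, where $n=n_0+n_1$. They also state the rate $n^{-\beta/(2\beta+p)}$ for the $L^1$ error. That rate calls for a sharper bound, since the excess risk is quadratic in the error. Their theory concerns a fixed case proportion, a fixed separation and samples of comparable sizes, and it contains no lower bound for this design.

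Several neighboring problems are better understood. For i.i.d.\ data, nearly optimal rates for deep logistic regression are given in \cite{zhang,yara}. For least squares, \cite{ou} and then \cite{nagler} removed the logarithmic factors. Estimation of a class proportion, and classification under label shift, are studied in \cite{vaz,maity} for a fixed separation of the classes. With a known class proportion, \cite{niu} compared risk bounds to show when unlabeled records can replace one class. For weakly separated classes, \cite{gp} studied testing which of two sampled laws generated a third sample, and found a trade-off involving the product of two sample sizes. This was extended to mixtures in \cite{gjps}, with bounds that do not match in the mixing proportion, and to unequal samples on a finite alphabet in \cite{kumar}. None of these works gives the risk of estimating $g$ from external summaries.

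We determine that risk. Suppose that the case proportion is of order $\pi\in(0,1]$, that $g(X)$ has standard deviation at least $\delta$, and that an external study of size $n_e$ reports $K$ means. Put
\begin{equation}\label{sizes}
n_*=n_0\wedge n_1,\quad m=\min\{n_1,\pi^2n_0,\pi^2n_e\},\quad N=\max\{n_*,\ \pi^2(n_0\wedge n_e),\ n_1\wedge n_e\},
\end{equation}
and $r=2\beta/(2\beta+p)$. If $K$ is below a small multiple of $\delta^{-p/\beta}$, no summaries fixed in advance identify the model. If $K$ is above a large multiple of $\delta^{-p/\beta}$, the minimax squared $L^2$ risk is of order
\begin{equation}\label{rate}
\Phi_K(\delta)=N^{-r}+\min\big\{n_*^{-r},K^{-2\beta/p}\big\}+\min\Big\{1,\ \frac1{m\delta^2}+\frac1{mN\delta^{4+p/\beta}}\Big\}.
\end{equation}
For $\pi=1$, $N$ is the median of the three sample sizes and $m$ is their minimum. With enough summaries, the non-parametric rate is therefore governed by the median sample size. With a bounded number of summaries, as in \cite{szy}, no estimator improves on $n_*^{-r}$. To our knowledge neither the upper nor the lower bound (\ref{rate}) was known.

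Our procedure keeps the two steps of \cite{szy}. The first step borrows split-sample instruments from \cite{angrist}, and its statistics are close to those of \cite{gjps}. The second step calibrates the weights to the summaries, in the spirit of \cite{deville}, through the least squares density ratio criterion of \cite{kanamori}. For network approximation we use the theorem of \cite{nagler}, which is what allows a network estimator to avoid logarithmic losses.

Section \ref{method} describes the model and the estimator. Section \ref{theory} states the error bounds and the matching lower bounds. Section \ref{examples} evaluates them in three designs, and Section \ref{conclu} gives some remarks. The proofs are in the Appendix.

\section{Method}\label{method}

\subsection{Model specification and identifiability}

Let $X$ take values in $[0,1]^p$, and suppose that
\[
\mathsf P(Y=1\mid X)=\psi(g(X)),\qquad \psi(z)=e^z/(1+e^z).
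\]
Write $F$, $F_1$ and $F_0$ for the laws of $X$ in the population, among cases and among controls. Their densities, when they exist, are $f$, $f_1$ and $f_0$. With $P_a=\mathsf P(Y=a)$ and $\gamma=\log(P_0/P_1)$,
\[
F=P_1F_1+P_0F_0,\qquad dF_1/dF_0=e^{g+\gamma}.
\]
The primary data are independent samples of sizes $n_1,n_0\ge2$ from $F_1$ and $F_0$, with empirical measures $\hat F_1$ and $\hat F_0$. We write $Qv$ or $Q[v]$ for $\int v\,dQ$. The norms of $L^2(Q)$, $L^2(F)$ and $L^2(dx)$ are $\|\cdot\|_Q$, $\|\cdot\|$ and $\|\cdot\|_2$, and $|\cdot|$ is the Euclidean norm.

To allow rare outcomes, we suppose that $|g-\log\pi|\le B$ for given $\pi\in(0,1]$ and $B\ge1$. The setting of \cite{szy} is $\pi=1$. It follows that
\[
P_1\in I=[\psi(\log\pi-B),\ \psi(\log\pi+B)].
\]
Let $[t]_I$ be the point of $I$ nearest to $t$.

The external study reports on $\mu=Fh$ for a bounded measurable map $h:[0,1]^p\to\mathbb R^K$. It supplies two replicate estimates $\tilde\mu^{(1)}$ and $\tilde\mu^{(2)}$, such as the means over two halves of its sample. Their average is $\tilde\mu$. With $\mu_a=F_ah$ we have
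\begin{equation}\label{ident}
\mu-\mu_0=P_1(\mu_1-\mu_0),
\end{equation}
so $P_1$ and $g$ are identified when $\mu_1\neq\mu_0$.

Let $\sigma_g^2=\Var(g(X))$. If $\sigma_g=0$, then $F=F_0=F_1$ and no covariate information identifies $P_1$. So $\sigma_g>0$ is necessary. It does not imply $\mu_1\ne\mu_0$ for a given $h$. For instance, design $T_3$ of \cite{szy} has $X$ uniform on $[0,2]$, $g(x)=-2(x-1)^2$ and $h(x)=x$, and then $\mu_1=\mu_0=1$ by symmetry. We therefore treat the choice of $h$ as part of the problem.

\subsection{Functional approximation}

Let $\underline\beta=\lceil\beta\rceil-1$. The H\"older norm $\|u\|_\beta$ is the largest of the sup norms of the partial derivatives of $u$ of order at most $\underline\beta$ and the $(\beta-\underline\beta)$-H\"older constants, for the maximum distance, of those of order $\underline\beta$.

Let $\mathcal F(W,D)$ be the class of ReLU MLPs with $D$ hidden layers, width at most $W$, and all weights and biases in $[-1,1]$. The main approximation theorem of \cite[Section 3.1]{nagler}, specialized to fixed width, gives an integer $A$ and a constant $C$, depending only on $\beta$ and $p$, such that for every integer $M\ge1$,
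\begin{equation}\label{nagler}
\sup_{\|u\|_\beta\le1}\ \inf_{\phi\in\mathcal F(2A,AM)}\|u-\phi\|_\infty\le CM^{-2\beta/p}.
\end{equation}
For $J\ge1$ define
\[
\G_J=\big\{\log\pi+B\max(-1,\min(\phi,1)):\ \phi\in\mathcal F(2A,A\lceil\sqrt J\rceil)\big\}.
\]
These functions are again MLPs of fixed width.

The summaries we propose are local moments. Let $V_\ell$ be the space of functions that are polynomials of degree at most $\underline\beta$ on each dyadic cube of side $2^{-\ell}$. Its dimension is $K_\ell=\binom{\underline\beta+p}{p}2^{\ell p}$. Given a budget $K\ge K_0$, let $L$ be the largest level with $K_L\le K$. Let $h^L$ be an $L^2(dx)$-orthonormal basis of $V_L$ whose first $K_\ell$ elements span $V_\ell$, for each $\ell\le L$. For $\beta\le1$, the means of $h^L$ amount to a histogram.

\subsection{Model estimation}

Exactly one of the following three regimes holds:
\[
\text{(A) } N=n_*,\qquad \text{(B) } N=\pi^2(n_0\wedge n_e)>n_*,\qquad \text{(C) } N=n_1\wedge n_e>n_*.
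\]
Cases are scarce in (B), and controls are scarce in (C).

The first step estimates $P_1$. Split each primary sample into two halves, and let $\hat\mu_a^{(s)}$ be the mean of $h$ over half $s$ of class $a$. We estimate the direction of $\mu_1-\mu_0$ from the best pair of samples, taking
\[
Z=\hat\mu_1^{(1)}-\hat\mu_0^{(1)}\ \text{ in (A)},\quad
Z=(\tilde\mu^{(1)}-\hat\mu_0^{(1)})/\pi\ \text{ in (B)},\quad
Z=\hat\mu_1^{(1)}-\tilde\mu^{(1)}\ \text{ in (C)}.
\]
Using $Z$ as an instrument in (\ref{ident}) gives
\begin{equation}\label{p1}
\hat P_1=[U/T]_I,\qquad U=Z^\top(\tilde\mu^{(2)}-\hat\mu_0^{(2)}),\qquad T=Z^\top(\hat\mu_1^{(2)}-\hat\mu_0^{(2)}),
\end{equation}
where a ratio with denominator zero is read as zero. For $h=h^L$ we let the data choose the resolution. Compute $U_\ell$ and $T_\ell$ as in (\ref{p1}) from the first $K_\ell$ coordinates, and put
\begin{equation}\label{p2}
\hat\ell=\min\{\ell\le L:\ T_\ell\ge4^{-\ell\beta}\},\qquad \hat P_1=[U_{\hat\ell}/T_{\hat\ell}]_I .
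\end{equation}
If no level qualifies, put $\hat P_1=\psi(\log\pi)$. In all cases $\hat P_0=1-\hat P_1$.

The second step trains the network. Let $\lambda_1(z)=\log(1+e^{-z})$ and $\lambda_0(z)=\log(1+e^z)$, and consider the objective
\begin{equation}\label{obj}
l_n(g')=\hat P_1\check F_1[\lambda_1(g')]+\hat P_0\check F_0[\lambda_0(g')].
\end{equation}
The \emph{plain weights} are $\check F_a=\hat F_a$, and they give the objective of \cite{szy}.

In regimes (B) and (C) we may instead replace the scarce class by a reweighted copy of the abundant one. Let $(j,k)=(0,1)$ in (B) and $(j,k)=(1,0)$ in (C). Define $\tilde F[a^\top h^L]=a^\top\tilde\mu$. Since $F_k=F_j+(F-F_j)/P_k$, the linear functional
\[
\Psi=\hat F_j+(\tilde F-\hat F_j)/\hat P_k
\]
estimates $F_k$ on $V_L$. For a level $\ell\le L$, solve the convex problem
\begin{equation}\label{cal}
\hat q\in\arg\min\big\{\hat F_j[q^2]-2\Psi[q]:\ q\in V_\ell,\ \ e^{-2B}/2\le q\le2e^{2B}\big\}.
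\end{equation}
If the bounds on $q$ are inactive, then $\hat F_j[\hat qv]=\Psi[v]$ for all $v\in V_\ell$, so the reweighted data reproduce the external moments. The \emph{calibrated weights} at level $\ell$ are $\check F_j=\hat F_j$ and $d\check F_k=\hat q\,d\hat F_j$.

With either choice of weights, the estimator $\hat g$ is any measurable selection from a network class $\G$ such that $l_n(\hat g)\le\inf_{\G}l_n+\pi/N$.

\section{Theoretical results}\label{theory}

We first bound the error of $\hat P_1$ and then that of $\hat g$. After that we show that the resulting rate cannot be improved. We use the following assumptions.

\begin{assumption}\label{a1}
$F$ has a density $f\le c_1$ on $[0,1]^p$, where $c_1>1$.
\end{assumption}
\begin{assumption}\label{a2}
$\|g-\log\pi\|_\beta\le B$, where $\beta>0$, $B\ge1$ and $\pi\in(0,1]$ are given.
\end{assumption}
\begin{assumption}\label{a3}
$\G$ is a class of MLPs with $\|g'-\log\pi\|_\infty\le B$ for all $g'\in\G$.
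\end{assumption}
\begin{assumption}\label{a4}
The estimates $\tilde\mu^{(1)}$ and $\tilde\mu^{(2)}$ are independent of each other and of the primary data. Each has mean $\mu$ and covariance matrix at most $3n_e^{-1}F[hh^\top]$, where $n_e\ge2$ is an integer.
\end{assumption}

Assumptions \ref{a1}--\ref{a3} are those of \cite{szy} on the unit cube, extended to real $\beta$ and small $\pi$. No smoothness is required of $f$. Assumption \ref{a4} is a finite-sample counterpart of their root-$n$ condition, with no relation between $n_e$ and $n$. It holds for the half-sample means of $n_e$ draws from $F$.

Unless stated otherwise, constants $c,C,c_i$ and those implied by $\asymp$ depend only on $(\beta,p,B,c_1)$. In particular they do not depend on $n_0,n_1,n_e,\pi,\delta$ or $K$. Write $\mathcal E=\E(\hat P_1/P_1-1)^2$.

\begin{thm}\label{thm1}
Suppose that Assumptions \ref{a2} and \ref{a4} hold.

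(i) Let $F[hh^\top]\preceq c_1\mathrm{Id}$ and $\Delta=|\mu_1-\mu_0|>0$. The estimator (\ref{p1}) satisfies
\[
\mathcal E\le C\min\Big\{1,\ \frac1{m\Delta^2}+\frac K{mN\Delta^4}\Big\}.
\]
For $K=1$, the projected estimator of \cite{szy}, $\hat P_1=[(\tilde\mu-\hat F_0h)/(\hat F_1h-\hat F_0h)]_I$, satisfies $\mathcal E\le C\min\{1,1/(m\Delta^2)\}$.

(ii) Let Assumption \ref{a1} hold, with $f\ge1/c_1$ and $\sigma_g\ge\delta>0$. There is a constant $c_2$ such that, for $K\ge c_2\delta^{-p/\beta}$, the estimator (\ref{p2}) satisfies
\[
\mathcal E\le C\min\Big\{1,\ \frac1{m\delta^2}+\frac1{mN\delta^{4+p/\beta}}\Big\}.
\]

(iii) If the condition $f\ge1/c_1$ is dropped from (ii), then $\mathcal E\le C_\delta\min\{1,1/m\}$ for $K\ge c_2\delta^{-2p/\beta}$, where $C_\delta$ also depends on $\delta$.
\end{thm}

For the error bound, let $\mathcal R(g')=\E\lambda_Y(g'(X))$ be the logistic risk in the population. Define
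\[
\mathcal A=\inf_{g'\in\G}\|g'-g\|^2,\qquad H(\nu)=1+\sup_Q\log\mathcal N(1/\nu,\G,L^1(Q)).
\]
Here $\mathcal N$ is the covering number with centers in $\G$, and $Q$ ranges over finitely supported probability measures.

\begin{thm}\label{thm2}
Suppose that Assumptions \ref{a2}--\ref{a4} hold, with $F$ arbitrary. Let $\hat P_1$ be any estimator with values in $I$, possibly computed from the same data as $\hat g$. Then $\mathcal R(\hat g)-\mathcal R(g)\asymp\pi\|\hat g-g\|^2$, and the following bounds hold.

(i) With the plain weights,
\[
\E\|\hat g-g\|^2\le C\Big\{\frac{H(n_*)}{n_*}+\mathcal A+\mathcal E\Big\}.
\]

(ii) In regimes (B) and (C), with the calibrated weights at level $\ell$,
\[
\E\|\hat g-g\|^2\le C\Big\{\frac{H(N)+2^{\ell p}}{N}+4^{-\ell\beta}+\mathcal A+\mathcal E\Big\}.
\]
\end{thm}

For networks with $S$ parameters and depth $D$, one has $H(\nu)\le CSD\log S\log\nu$ by \cite{haussler,bartlett}. Part (i) thus has the stochastic term of \cite[Theorem 2]{szy} when $n_0\asymp n_1$. It replaces their approximation error by its square, and it accounts for the estimation of the weights. In part (ii), the size of the scarce class enters only through $\mathcal E$.

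We now fix the tuning. Take $h=h^L$, the estimator (\ref{p2}), and $\G=\G_J$ with
\[
J=\max\{n_*^{1-r},\ \min(K,N^{1-r})\}.
\]
If $J=n_*^{1-r}$, use the plain weights. Otherwise $N>n_*$, and we use the calibrated weights at the largest level $\ell\le L$ with $2^{\ell p}\le J$. Call the result $\hat g_K$. It does not depend on $\delta$.

\begin{cor}\label{cor1}
Under the conditions of Theorem \ref{thm1}(ii),
\[
\E\|\hat g_K-g\|^2\le C\Phi_K(\delta),\qquad \E\,\mathcal R(\hat g_K)-\mathcal R(g)\le C\pi\Phi_K(\delta).
\]
Under the conditions of Theorem \ref{thm1}(iii), the same bounds hold with $C$ depending also on $\delta$.
\end{cor}

Let $\mathcal P_\delta$ be the set of pairs $(F,g)$ that satisfy Assumptions \ref{a1} and \ref{a2}, $f\ge1/c_1$ and $\sigma_g\ge\delta$. Define
\[
R_K(\delta)=\inf_h\ \inf_{\hat g}\ \sup\ \E\|\hat g-g\|^2 .
\]
The infima run over all bounded measurable $h:[0,1]^p\to\mathbb R^K$ and all estimators. The supremum runs over $\mathcal P_\delta$ and all laws of the summaries allowed by Assumption \ref{a4}. Let $R_\infty(\delta)$ be the minimax risk over $\mathcal P_\delta$ when $n_e$ individual draws from $F$ are observed instead. Our main result is the following.

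\begin{thm}\label{thm3}
There are constants $\delta_0,c_3>0$ such that the following holds for all $n_0,n_1,n_e\ge2$, $\pi\in(0,1]$ and $\delta\in(0,\delta_0]$.

(i) If $c_2\delta^{-p/\beta}\le K\le\infty$, then
\[
R_K(\delta)\asymp N^{-\frac{2\beta}{2\beta+p}}+\min\Big\{n_*^{-\frac{2\beta}{2\beta+p}},K^{-\frac{2\beta}p}\Big\}+\min\Big\{1,\ \frac1{m\delta^2}+\frac1{mN\delta^{4+p/\beta}}\Big\}.
\]

(ii) If $1\le K\le c_3\delta^{-p/\beta}$, then $R_K(\delta)\asymp1$.
\end{thm}

In particular, a number of summaries of order $\max\{\delta^{-p/\beta},N^{p/(2\beta+p)}\}$ is as useful as the individual external records. In regime (A), order $\delta^{-p/\beta}$ is already enough.

The parts of the lower bound that involve $K$ are proved with summaries that equal $\mu$ exactly. They use the fact that Assumption \ref{a4}, like the corresponding condition in \cite{szy}, specifies only the accuracy of the report. Some convention of this kind is needed for $K$ to be meaningful, because one sample mean of a contrived function, reported to infinite precision, can encode a whole histogram. The remaining parts hold even with the individual records.

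The same arguments settle the original problem with one prescribed summary.

\begin{cor}\label{cor2}
Let $h$ be scalar, with $|h|\le1$, and not almost everywhere constant. There is $\Delta_0>0$, depending on $h$, with the following property. For $0<\Delta\le\Delta_0$, the minimax risk under Assumptions \ref{a1}, \ref{a2}, \ref{a4} and $|\mu_1-\mu_0|\ge\Delta$ is of order
\[
n_*^{-2\beta/(2\beta+p)}+\min\{1,\ 1/(m\Delta^2)\},
\]
where the constant in the lower bound depends on $h$. The procedure of \cite{szy} attains this rate when $\hat P_1$ is projected on $I$ and $\G=\G_J$ with $J=n_*^{1-r}$.
\end{cor}

\section{Examples}\label{examples}

We evaluate Theorem \ref{thm3} in three designs, with $K$ large enough that $\Phi_K\asymp\Phi_\infty$. These are analytic consequences of the theorem, and no simulation is involved.

\emph{Scarce cases.} Let $\pi=1$, fix $\delta$, and take $n_0=n_e=n\ge n_1$. The risk is of order $n^{-r}+1/n_1$. It is parametric in the number of cases once $n\ge n_1^{1/r}$, whereas one summary gives at best $n_1^{-r}$. For $p=6$, $\beta=2$ and $n_1\asymp n^{2/5}$, the two rates are $n^{-2/5}$ and $n^{-4/25}$.

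\emph{Rare outcomes.} Fix $\delta$ and take $n_0=n_1=n\le n_e$. The risk is of order $n^{-r}+\min\{1,1/(\pi^2n)\}$. Uniformly consistent estimation is possible if and only if $\pi\sqrt n\to\infty$. Even a complete census of the covariates does not change this threshold, because the controls are the limiting sample.

\emph{Weak covariate effects.} Let $\pi=1$ and $n_0=n_1=n_e=n$. Uniformly consistent estimation is possible if and only if $\delta n^{2\beta/(4\beta+p)}\to\infty$. This is the non-parametric detection boundary of \cite{ingster}. The intercept can therefore be recovered when the variation of $g$ is far below its estimation error $n^{-\beta/(2\beta+p)}$.

\section{Concluding remarks}\label{conclu}

External summaries play two roles in a case-control study. They identify the intercept, and when there are enough of them they stand in for the scarce class. Theorem \ref{thm3} quantifies both roles, and a weighted logistic network fit attains the bound.

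Some questions remain. The estimator adapts to $\delta$, but it uses $\beta$, $B$ and the order of magnitude $\pi$ of the case proportion. The sharp dependence on $\delta$ is proved for densities bounded away from zero. For fixed $\delta$ and $K$ above a constant, Corollary \ref{cor1} shows that this restriction does not affect the rate. The transition between parts (i) and (ii) of Theorem \ref{thm3} is located only up to a constant factor in $K$. Finally, our summaries are fixed in advance, and fewer may suffice if they are randomized or requested after the primary data are seen.

\appendix
\section*{Appendix}
\subsection*{Proofs of the theorems and corollaries}

We use the following consequences of Assumption \ref{a2} without further comment. Every $t\in I$ has $t\asymp\pi$ and $1-t\asymp1$. For $|z-\log\pi|\le4B$ we have $\psi(z)\asymp\psi'(z)\asymp\pi$. Hence $dF_a/dF\asymp1$ for $a=0,1$. If $\hat P_1\in I$ and $\omega=|\hat P_1/P_1-1|$, then $\hat P_a\asymp P_a$ and $|\hat P_a/P_a-1|\le C\omega$. Also $|g+\gamma|\le2B$ and $\|e^{\pm(g+\gamma)}\|_\beta\le C$. By Taylor's theorem, the functions $e^{\pm(g+\gamma)}$ lie within $C2^{-\ell\beta}$ of $V_\ell$ in the sup norm.

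\medskip
\noindent{\it Proof of Theorem \ref{thm1}:} We always have $\mathcal E\le C$, because $\hat P_1\in I$.

(i) Put $d=\mu_1-\mu_0$. We have $\Cov(\hat\mu_a^{(s)})\preceq Cn_a^{-1}\mathrm{Id}$ and $\Cov(\tilde\mu^{(s)})\preceq Cn_e^{-1}\mathrm{Id}$. Thus $\Cov(Z)\preceq CN^{-1}\mathrm{Id}$ in every regime. Moreover $\E Z=\kappa d$, where $\kappa$ equals $1$, $P_1/\pi$ and $P_0$ in (A), (B) and (C). So $\kappa\asymp1$ and $\E|Z|^2\le C(\Delta^2+K/N)$. Next,
\[
U-P_1T=Z^\top\big(\tilde\mu^{(2)}-P_1\hat\mu_1^{(2)}-P_0\hat\mu_0^{(2)}\big).
\]
The vector in parentheses is centered and independent of $Z$. Its covariance is at most $C(1/n_e+\pi^2/n_1+1/n_0)\mathrm{Id}\preceq C\pi^2m^{-1}\mathrm{Id}$. Conditioning on $Z$ also gives $\Var(T)\le C\E|Z|^2/n_*+C\Delta^2/N$. Since $m\le n_*\le N$,
\begin{equation}\label{mom}
\E T=\kappa\Delta^2,\qquad \pi^{-2}\E(U-P_1T)^2+\Var(T)\le\frac Cm\Big(\Delta^2+\frac KN\Big).
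\end{equation}
On the event $|T-\E T|\le|\E T|/2$ we have $|\hat P_1-P_1|\le2|U-P_1T|/|\E T|$. Chebyshev's inequality for the complement gives
\[
\mathcal E\le C\{\pi^{-2}\E(U-P_1T)^2+\Var(T)\}/(\E T)^2,
\]
which proves the first claim. For the second, apply this inequality to $U=\tilde\mu-\hat F_0h$ and $T=\hat F_1h-\hat F_0h$. The term in braces is then at most $C/m$, and $|\E T|=\Delta$.

(ii) Assumption \ref{a1} gives $F[h^L(h^L)^\top]\preceq c_1\mathrm{Id}$. So (\ref{mom}) holds at each level $\ell$, with $K_\ell$ in place of $K$ and $\Delta_\ell$ in place of $\Delta$. Here $\Delta_\ell$ is the norm of the $L^2(dx)$ projection of $f_1-f_0$ on $V_\ell$, which is nondecreasing in $\ell$. Suppose that a level $\ell^*\le L$ satisfies
\begin{equation}\label{good}
\kappa\Delta_{\ell^*}^2\ge2\cdot4^{-\ell^*\beta}.
\end{equation}
Then $\mathsf P(T_{\ell^*}<4^{-\ell^*\beta})\le16^{\ell^*\beta}\Var(T_{\ell^*})$. Outside this event we have $\hat\ell\le\ell^*$, and so
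\[
(\hat P_1-P_1)^2\le\sum_{\ell\le\ell^*}16^{\ell\beta}(U_\ell-P_1T_\ell)^2 .
\]
By (\ref{mom}) and a geometric sum,
\begin{equation}\label{multi}
\mathcal E\le\frac{C16^{\ell^*\beta}}m\Big(\Delta_{\ell^*}^2+\frac{2^{\ell^*p}}N\Big).
\end{equation}

It remains to bound $\Delta_\ell$. Let $w=e^{g+\gamma}-1$, so that $f_1-f_0=wf_0$ and $F_0w=0$. A variance is half the mean squared difference of two independent copies. It therefore changes only by a bounded factor under a bi-Lipschitz map, or when $F$ is replaced by $F_0$. Hence $\|w\|_{F_0}\asymp\sigma_g$, and $\Delta_\ell\le\|wf_0\|_2\le C\sigma_g$.

If $2^{-\ell\beta}\le c\sigma_g$ with $c$ small, there is $\bar w\in V_\ell$ with $\|\bar w-w\|_\infty\le\|w\|_{F_0}/2$. Then
\begin{equation}\label{sep}
\Delta_\ell\|\bar w\|_2\ge\int\bar w(f_1-f_0)\,dx=F_0[\bar ww]\ge\|w\|_{F_0}^2/2.
\end{equation}
Since $f\ge1/c_1$, we have $\|\bar w\|_2\le C\sigma_g$. So $\Delta_\ell\ge c\sigma_g$.

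Let $\ell^*$ be the smallest level with $2^{-\ell^*\beta}\le c'\sigma_g$. For a small enough constant $c'<1/B$, condition (\ref{good}) holds and $2^{-\ell^*\beta}\asymp\sigma_g$. Also $\ell^*\le L$ if $c_2$ is large. Now (\ref{multi}) gives the claim with $\sigma_g$ in place of $\delta$, and the bound is nonincreasing in $\sigma_g$.

(iii) We still have (\ref{sep}), and $\|\bar w\|_2\le C$. So $\Delta_\ell\ge c\delta^2$ whenever $2^{-\ell\beta}\le c\delta$. Apply (\ref{multi}) at the smallest level with $2^{-\ell^*\beta}\le c'\delta^2$. \qed

\medskip
Two lemmas prepare the proof of Theorem \ref{thm2}. The first is a form of the offset symmetrization of \cite{liang}, combined with the contraction argument of \cite{meir}.

\begin{lem}\label{offset}
Let $\hat Q$ be the empirical measure of $n$ independent draws from $Q$. Let $\mathcal U$ be a class of functions bounded by $M$ that contains $0$ and is separable in the sup norm. Let $\phi(x,\cdot)$ be $\Lambda$-Lipschitz on $[-M,M]$ with $\phi(x,0)=0$, and write $\phi(v)$ for $x\mapsto\phi(x,v(x))$. For $\eta>0$ put
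\[
\Omega=\sup_{v\in\mathcal U}\{(Q-\hat Q)\phi(v)-\eta Qv^2\}\ge0.
\]
(a) If $\mathcal U$ lies in a linear space of dimension $d$, then $\E\Omega\le\Lambda^2d/(\eta n)$.

\noindent(b) If $\log\mathcal N(1/\nu,\mathcal U,L^1(\hat Q))\le H$ for every sample, then $\E\Omega\le C'(H/n+1/\nu)$, where $C'$ depends only on $M,\Lambda,\eta$.
\end{lem}

\noindent{\it Proof:} Let $\xi_i$ be independent random signs.

(a) Symmetrization gives
\[
\E\Omega\le2\E\sup_v\Big\{\frac1n\sum_i\xi_i\phi(X_i,v(X_i))-\frac\eta2Qv^2\Big\}.
\]
For any bounded functional $G$ and any $x$,
\begin{align*}
\E\sup_v\{G(v)+\xi_1\phi(x,v(x))\}&\le\tfrac12\sup_{v,v'}\{G(v)+G(v')+\Lambda|v(x)-v'(x)|\}\\
&=\E\sup_v\{G(v)+\xi_1\Lambda v(x)\}.
\end{align*}
Applying this for each $i$ in turn replaces $\phi(X_i,v(X_i))$ by $\Lambda v(X_i)$. Let $(e_l)$ be an $L^2(Q)$-orthonormal basis of the span of $\mathcal U$, and put $\zeta^2=\sum_l\{n^{-1}\sum_i\xi_ie_l(X_i)\}^2$. Then $\E\zeta^2\le d/n$, and
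\[
\E\Omega\le2\E\sup_{t\ge0}(\Lambda\zeta t-\eta t^2/2)=\Lambda^2\E\zeta^2/\eta.
\]

(b) Put $\tilde\phi(x,v)=\phi(x,v)-\eta v^2/2$, which is Lipschitz with constant $\tilde\Lambda=\Lambda+\eta M$. The expression inside $\Omega$ equals $(Q-\hat Q)\tilde\phi(v)-\frac\eta2(Q+\hat Q)v^2$. Replace $Q$ by an independent copy of $\hat Q$, using Jensen's inequality, and exchange the paired points at random. This gives
\[
\E\Omega\le\frac2n\E\sup_vG_v,\qquad G_v=\sum_i\Big\{\xi_i\tilde\phi(X_i,v(X_i))-\frac\eta2v(X_i)^2\Big\}.
\]
Condition on the sample. Restricting $v$ to a $1/\nu$-net lowers the supremum by at most $n(\tilde\Lambda+\eta M)/\nu$. For $t=\eta/\tilde\Lambda^2$, the inequality $\cosh z\le e^{z^2/2}$ gives $\E e^{tG_v}\le1$. So the expected maximum over the net is at most $H/t$. \qed

\medskip
The choice $\phi(x,v)=v^2$ and $\eta=1/2$ gives
\begin{equation}\label{transfer}
Qv^2\le2\hat Qv^2+2\Omega\qquad\text{for all }v\in\mathcal U.
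\end{equation}

\begin{lem}\label{calib}
In the setting of Theorem \ref{thm2}(ii), let $q^*=dF_k/dF_j$. Then
\[
\E\,\hat F_j(\hat q-q^*)^2\le C(2^{\ell p}/N+4^{-\ell\beta}+\mathcal E).
\]
\end{lem}

\noindent{\it Proof:} There is a function $\bar q$, feasible in (\ref{cal}), with $\|\bar q-q^*\|_\infty\le C2^{-\ell\beta}$. Indeed, the piecewise Taylor polynomial of $q^*$ is feasible if its error is at most $e^{-2B}/2$. Otherwise $2^{-\ell\beta}\ge c$, and $\bar q=1$ will do. With $\hat v=\hat q-\bar q$, the definition of $\hat q$ gives $\hat F_j\hat v^2\le2\Xi[\hat v]$, where
\[
\Xi[v]=\Psi[v]-\hat F_j[\bar qv]=(\Psi-F_k)[v]+F_j[(q^*-\bar q)v]-(\hat F_j-F_j)[\bar qv].
\]
From $F-F_j=P_k(F_k-F_j)$ we get
\[
\Psi-F_k=\Big(1-\frac1{\hat P_k}\Big)(\hat F_j-F_j)+\frac{\tilde F-F}{\hat P_k}+\Big(\frac{P_k}{\hat P_k}-1\Big)(F_k-F_j).
\]
Almost surely, all these functionals vanish on the $F_j$-null elements of $V_\ell$. For $\tilde F$ this follows from Assumption \ref{a4}. Let $\|\cdot\|_*$ be the dual norm of $(V_\ell,\|\cdot\|_{F_j})$. Summing variances over an orthonormal basis gives
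\[
\E\|\hat F_j-F_j\|_*^2+\E\|(\hat F_j-F_j)[\bar q\,\cdot\,]\|_*^2\le CK_\ell/n_j,\qquad \E\|\tilde F-F\|_*^2\le CK_\ell/n_e.
\]
Also $\|F_k-F_j\|_*\le\|q^*-1\|_{F_j}\le C$. In both regimes $n_j\ge N$, and $\hat P_k^2(n_j\wedge n_e)\ge cN$ holds surely. Hence
\[
\E\|\Xi\|_*^2\le C(K_\ell/N+4^{-\ell\beta}+\mathcal E).
\]
By (\ref{transfer}) and Lemma \ref{offset}(a), $\|\hat v\|_{F_j}^2\le4\|\Xi\|_*\|\hat v\|_{F_j}+2\Omega$ with $\E\Omega\le CK_\ell/N$. Thus $\|\hat v\|_{F_j}^2\le16\|\Xi\|_*^2+4\Omega$. Finally $\hat F_j\hat v^2\le\|\Xi\|_*^2+\|\hat v\|_{F_j}^2$, and the lemma follows. \qed

\medskip
\noindent{\it Proof of Theorem \ref{thm2}:} For $a_0,a_1>0$, the function $a_1\lambda_1+a_0\lambda_0$ is minimized at $z_0=\log(a_1/a_0)$, and its second derivative is $(a_0+a_1)\psi'$. So if $z$ and $z_0$ are within $4B$ of $\log\pi$,
\begin{equation}\label{curv}
(a_1\lambda_1+a_0\lambda_0)(z)-(a_1\lambda_1+a_0\lambda_0)(z_0)\asymp(a_0+a_1)\pi(z-z_0)^2.
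\end{equation}
Taking $a_1=1-a_0=\psi(g(x))$ gives $\mathcal R(g')-\mathcal R(g)\asymp\pi\|g'-g\|^2$ for all $g'\in\G$. Now fix $g'\in\G$, and put $\hat v=\hat g-g$, $v'=g'-g$ and $\mathcal U=(\G-g)\cup\{0\}$.

(i) For $|v|\le2B$ let
\[
\phi_a(x,v)=\pi^{-1}P_a\{\lambda_a(g(x)+v)-\lambda_a(g(x))\},\qquad a=0,1.
\]
Both functions are $C$-Lipschitz in $v$, because $P_1\le C\pi$, $|\lambda_1'|\le1$ and $\lambda_0'=\psi\le C\pi$ on this range. With $\alpha_a=\hat P_a/P_a$,
\[
\pi^{-1}\{l_n(g+v)-l_n(g)\}=\sum_a\alpha_a\hat F_a\phi_a(v).
\]
Put $G(v)=\sum_a\alpha_aF_a\phi_a(v)$. For $v\in\mathcal U$, this differs from $\pi^{-1}\{\mathcal R(g+v)-\mathcal R(g)\}$ by at most $C\omega\|v\|$. Hence
\[
c\|v\|^2-C\omega^2\le G(v)\le C\|v\|^2+C\omega^2.
\]
The definition of $\hat g$ gives
\[
G(\hat v)\le G(v')+\sum_a\alpha_a(F_a-\hat F_a)\phi_a(\hat v)+C\sum_a|(\hat F_a-F_a)\phi_a(v')|+\frac1N.
\]
Since $0<\alpha_a\le C$, Lemma \ref{offset}(b) bounds the first sum by $C\eta\|\hat v\|^2+C(\Omega_0+\Omega_1)$. Choose the constant $\eta$ so that $C\eta\le c/2$. Then $\E\Omega_a\le CH(n_*)/n_*$. The second sum has mean at most $C\|v'\|/\sqrt{n_*}\le C(\|v'\|^2+1/n_*)$. Rearranging, taking expectations and minimizing over $g'$ proves (i).

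(ii) Here $l_n(g')=\hat F_j[a_1\lambda_1(g')+a_0\lambda_0(g')]$, with $a_j=\hat P_j$ and $a_k=\hat P_k\hat q$. We have $a_0+a_1\asymp1$, and $\tilde g=\log(a_1/a_0)$ is within $3B+\log2\le4B$ of $\log\pi$. Replacing $(\hat P_j,\hat P_k,\hat q)$ by $(P_j,P_k,q^*)$ turns $\tilde g$ into $g$. So $|\tilde g-g|\le C(\omega+|\hat q-q^*|)$. By (\ref{curv}) and the definition of $\hat g$,
\[
\hat F_j(\hat g-\tilde g)^2\le C\hat F_j(g'-\tilde g)^2+C/N.
\]
The triangle inequality now gives
\[
\hat F_j\hat v^2\le C\{\hat F_jv'^2+\hat F_j(\hat q-q^*)^2+\omega^2+1/N\}.
\]
Take expectations, using Lemma \ref{calib} and $\E\hat F_jv'^2\le C\|v'\|^2$. By (\ref{transfer}), Lemma \ref{offset}(b) and $n_j\ge N$, we have $\E\|\hat v\|^2\le C\E\hat F_j\hat v^2+CH(N)/N$. Minimizing over $g'$ proves (ii). \qed

\medskip
\noindent{\it Proof of Corollary \ref{cor1}:} By (\ref{nagler}), the class $\G_J$ has $\mathcal A\le CJ^{-2\beta/p}$.

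Let $D=A\lceil\sqrt J\rceil$ and $W=\max(2A,p)$. The networks in $\mathcal F(2A,D)$ have at most $CD$ parameters. By induction over the layers, the units of layer $i$ are bounded by $(W+1)^i$, and changing each parameter by at most $\eta$ changes these units by at most $i(W+1)^i\eta$. A grid on the parameters therefore gives $H(\nu)\le CD(D+\log\nu)$. If $\nu\ge2$ and $J\le\nu^{1-r}$, then, as $(\log\nu)^2\le C\nu^{1-r}$,
\begin{equation}\label{ent}
\{H(\nu)+J\}/\nu\le C\nu^{-r}\le CJ^{-2\beta/p}.
\end{equation}

Use (\ref{ent}) with $\nu=n_*$ for the plain weights. For the calibrated weights use $\nu=N$, and note that $2^{\ell p}\asymp J$ because $2^{Lp}\asymp K\ge J$. In both cases Theorem \ref{thm2} gives $\E\|\hat g_K-g\|^2\le C(J^{-2\beta/p}+\mathcal E)$. Finally,
\[
J^{-2\beta/p}=\min\{n_*^{-r},\max(K^{-2\beta/p},N^{-r})\}\le N^{-r}+\min\{n_*^{-r},K^{-2\beta/p}\},
\]
and Theorem \ref{thm1} bounds $\mathcal E$. \qed

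\medskip
All lower bounds use one family of laws. Put $\bar P=\pi/(1+\pi)\le1/2$. Call $(P,t_0,t_1)$ \emph{admissible} if
\[
\bar P\le P\le5\bar P/4,\qquad |t_0|,|t_1|\le2,\qquad t_1-t_0\ge4/5.
\]
Given a function $b$ with $\int b\,dx=0$, set $P_1=P$ and $f_a=1+t_ab$. Then $f=1+t_eb$, where $t_e=Pt_1+(1-P)t_0$, and
\[
g=\log\frac P{1-P}+\Gamma(b),\qquad \Gamma(z)=\log\frac{1+t_1z}{1+t_0z}.
\]

\begin{lem}\label{family}
There is a constant $\rho_0\in(0,1/16]$ such that, if the triple is admissible and $\|b\|_\beta\le\rho_0$, this law satisfies Assumptions \ref{a1} and \ref{a2}, $f\ge\max(1/c_1,7/8)$ and $\sigma_g\ge\|b\|_2/2$. Moreover $\Gamma'\ge3/5$ on $[-\rho_0,\rho_0]$.
\end{lem}

\noindent{\it Proof:} The bounds on $f$ follow from $|t_eb|\le2\rho_0$. Since $\|uv\|_\beta\le C\|u\|_\beta\|v\|_\beta$, the power series of the logarithm gives $\|\Gamma(b)\|_\beta\le2/5$ for small $\rho_0$. Also
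\[
0\le\log\{P/(1-P)\}-\log\pi\le\log(5/3)<3/5.
\]
As $B\ge1$, Assumption \ref{a2} holds. Next, $\Gamma'(z)=(t_1-t_0)/\{(1+t_1z)(1+t_0z)\}\ge\frac45(\frac89)^2>\frac35$. Hence $\sigma_g^2\ge\frac78(\frac35)^2\|b\|_2^2\ge\|b\|_2^2/4$. \qed

\medskip
Fix a smooth function $\varphi$ with compact support in $(0,1)^p$ and $\|\varphi\|_\infty=1$, which is odd under $x_1\mapsto1-x_1$. From now on $J$ denotes the $p$th power of a positive integer. Divide $[0,1]^p$ into $J$ equal cubes, and let $\varphi_i$ be the copy of $\varphi$ on cube $i$, with sup norm one. For $\theta\in[-1,1]^J$ and $\rho>0$ put $b_\theta=\rho\sum_i\theta_i\varphi_i$. Then
\begin{equation}\label{bumps}
\|b_\theta\|_\beta\le C_\varphi\rho J^{\beta/p},\qquad \|b_\theta-b_{\theta'}\|_2^2=\rho^2\|\varphi\|_2^2|\theta-\theta'|^2/J,
\end{equation}
with a constant $C_\varphi\ge1$. Mixing over random signs $\theta$ goes back to \cite{ingster}, and \cite{gp,gjps} compare two such mixtures. We need a bound that is quadratic in the distance between the two mixtures, for arbitrary sample sizes.

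\begin{lem}\label{mix}
Let $\rho\le1/16$ and $t,t'\in[-2,2]^n$, and put $\bar t_i=\max(|t_i|,|t_i'|)$. Let $\mathbb M_t$ be the law of $(X_1,\ldots,X_n)$ when $\theta$ is uniform on $\{-1,1\}^J$ and, given $\theta$, the $X_i$ are independent with densities $1+t_ib_\theta$. Then
\[
\KL(\mathbb M_t,\mathbb M_{t'})\le C\rho^2|t-t'|^2\min\{1,\ \rho^2|\bar t|^2/J\}.
\]
\end{lem}

\noindent{\it Proof:} Put $d_i=t_i-t_i'$. Convexity of $\KL$, together with $\KL\le\chi^2$ for each observation, gives the bound $2\rho^2\sum_id_i^2$.

For the other bound, note that the labels of the cubes containing the $X_i$ are independent and uniform under both laws, whatever $\theta$ is. Given the labels, both laws are products over the cubes. Consider one cube, and let $S$ be the set of observations in it. Rescale it to $[0,1]^p$ and write $y_i=\rho\varphi(x_i)$. The conditional density is
\[
p_t=\frac12\prod_{i\in S}(1+t_iy_i)+\frac12\prod_{i\in S}(1-t_iy_i)=\sum_{E\subset S,\ |E|\text{ even}}t^Ey^E,
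\]
where $t^E=\prod_{i\in E}t_i$. Let $w=\rho^2\sum_{l\in S}\bar t_l^2$ and $w_i=w-\rho^2\bar t_i^2$. We claim that
\begin{equation}\label{cell}
\KL(p_t,p_{t'})\le C\rho^2\sum_{i\in S}d_i^2w_i.
\end{equation}

If $w>1$, then every $w_i\ge1/2$, and the convexity bound applied to this cube proves (\ref{cell}). Suppose that $w\le1$. The arithmetic-geometric mean inequality gives $p_{t'}\ge\prod_{i\in S}(1-t_i'^2y_i^2)^{1/2}\ge e^{-w}\ge e^{-1}$. Telescoping and the Cauchy--Schwarz inequality give
\[
(t^E-t'^E)^2\le|E|\sum_{i\in E}d_i^2\prod_{l\in E\setminus\{i\}}\bar t_l^2.
\]
The functions $y^E$ are orthogonal, with squared norms at most $\rho^{2|E|}$. Only sets with $|E|\ge2$ contribute to $p_t-p_{t'}$. Therefore
\[
\KL(p_t,p_{t'})\le e\int(p_t-p_{t'})^2\le e\rho^2\sum_{i\in S}d_i^2\sum_{s\ge1}\frac{(s+1)w_i^s}{s!},
\]
which proves (\ref{cell}) because $w_i\le1$.

Sum (\ref{cell}) over the cubes and average over the labels. Two distinct observations share a cube with probability $1/J$. So the total is at most $C\rho^4J^{-1}\sum_{i\ne l}d_i^2\bar t_l^2$. \qed

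\medskip
\noindent{\it Proof of Theorem \ref{thm3}:} For finite $K$, the upper bound in (i) is Corollary \ref{cor1}. Half-sample means satisfy Assumption \ref{a4}, so $R_\infty\le R_K$ for every $K$. Letting $K\to\infty$ gives the upper bound for $R_\infty$. The constant estimator $\log\pi$ gives the upper bound in (ii).

We prove a lower bound for each term of (\ref{rate}) in turn. Since $R_K\ge R_\infty$, the first and last terms need only be proved for $R_\infty$. By Lemma \ref{family}, we may measure the loss in $L^2(dx)$.

\emph{Step 1: a base triple.} Take $P=\bar P$ and $t_1=t_0+1$, so that $t_e=t_0+\bar P$. Choose $t_0\in\{0,-1,-\bar P\}$ so that $t_a=0$ for an index $a\in\{0,1,e\}$ with the largest $n_a$. This triple is admissible. According as $a$ is $0$, $1$ or $e$, the sum $n_0t_0^2+n_1t_1^2+n_et_e^2$ is at most $n_1+\pi^2n_e$, $n_0+n_e$ or $n_1+\pi^2n_0$. In each case both summands are at most $N$. Thus
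\begin{equation}\label{base}
n_0t_0^2+n_1t_1^2+n_et_e^2\le2N.
\end{equation}

\emph{Step 2: the first two terms.} Let $\Theta\subset\mathbb R^J$ be a subspace of dimension $d\ge J/2$, where $J\ge8$. Vaaler's theorem \cite{vaaler} states that $\Theta\cap[-1,1]^J$ has $d$-dimensional volume at least $2^d$. A $d$-dimensional ball of radius $\sqrt d/5$ has volume at most one. So a maximal $\sqrt d/5$-separated subset of $\Theta\cap[-1,1]^J$ has at least $2^d$ points.

For $\theta$ in this subset, take $b=b^0+b_\theta$ with $\rho=c'J^{-\beta/p}$. Here $b^0$ is the positive multiple of $\varphi$ with $\|b^0\|_\beta=\rho_0/2$. For small $c'$ and $\delta_0$ we have $\|b\|_\beta\le\rho_0$ and $\|b\|_2\ge\|b^0\|_2/2\ge2\delta_0$. For any fixed admissible triple, the resulting laws therefore belong to $\mathcal P_\delta$. By (\ref{bumps}) and $\Gamma'\ge3/5$, their log odds are $c\rho$-separated in $L^2(dx)$.

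Suppose that the pairwise Kullback--Leibler divergences of the data are at most $C\nu\rho^2$, and that $J\ge\nu^{1-r}$. These divergences are then at most $Cc'^2J$. For small $c'$, Fano's inequality \cite{tsybakov} shows that the risk is at least $cJ^{-2\beta/p}$. We apply this twice.

First suppose that the external records are observed. Use $\Theta=\mathbb R^J$ and the base triple. By (\ref{base}) and $\KL\le\chi^2$, we may take $\nu=N$. The smallest $J\ge\max(8,N^{1-r})$ gives $R_\infty(\delta)\ge cN^{-r}$.

Next fix any $h$ with $K$ coordinates, and let $\tilde\mu^{(1)}=\tilde\mu^{(2)}=\mu$. Take the smallest $J\ge\max(8,2K,n_*^{1-r})$, and let
\begin{equation}\label{kernel}
\Theta=\Big\{\theta\in\mathbb R^J:\ \sum_i\theta_i\int h\varphi_i\,dx=0\Big\}.
\end{equation}
Then $\dim\Theta\ge J-K\ge J/2$, and $\mu$ is the same for all $\theta\in\Theta$. Take $P=\bar P$, with $(t_0,t_1)=(0,1)$ if $n_0\ge n_1$ and $(t_0,t_1)=(-1,0)$ otherwise. Only the law of the smaller primary sample depends on $\theta$, so we may take $\nu=n_*$. This gives $R_K(\delta)\ge c\min\{n_*^{-r},K^{-2\beta/p}\}$.

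\emph{Step 3: the last term.} Let $\rho=2\delta/\|\varphi\|_2$, and take the largest $J$ with $C_\varphi\rho J^{\beta/p}\le\rho_0$. For small $\delta_0$ such a $J$ exists, and $J\asymp\delta^{-p/\beta}$. For $\theta\in\{-1,1\}^J$, the function $b=b_\theta$ and any admissible triple give a law in $\mathcal P_\delta$.

Let $0<\epsilon\le1/4$. We compare the base triple with a triple whose case proportion is $P'=\bar P(1+\epsilon)\le5/8$. Exactly one of $t_0,t_1,t_e$ is changed, according to which term attains the minimum in $m$:
\[
\begin{array}{ll}
t_1'=t_0+1/(1+\epsilon)&\text{if }m=n_1,\\[2pt]
t_0'=t_0-\bar P\epsilon/(1-P')&\text{if }m=\pi^2n_0,\\[2pt]
t_e'=t_e+\bar P\epsilon&\text{if }m=\pi^2n_e.
\end{array}
\]
Ties are broken arbitrarily. In each case $t_e'=P't_1'+(1-P')t_0'$, the new triple is admissible, and $|t_a'-t_a|\le4\epsilon/3$. By (\ref{base}) and $m\le N$,
\[
\sum_an_a(t_a-t_a')^2\le8m\epsilon^2,\qquad \sum_an_a\max(t_a^2,t_a'^2)\le4N+16m\epsilon^2\le5N.
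\]
Mix over uniform $\theta$, and apply Lemma \ref{mix} to all $n_0+n_1+n_e$ observations. The divergence between the two mixtures is at most
\[
Cm\epsilon^2\delta^2\min\{1,N\delta^{2+p/\beta}\}.
\]
It is at most $1/2$ when $\epsilon^2$ is a small constant times the last term of (\ref{rate}). By Pinsker's inequality, the total variation distance is then at most $1/2$.

Since $\varphi$ is odd, $\int g\,dx$ does not depend on $\theta$ under either triple. Passing to the new triple raises $\log\{P/(1-P)\}$ by at least $\log(1+\epsilon)\ge\epsilon/2$. It changes $\Gamma(b_\theta)$ by at most $\frac87\rho\cdot\frac43\epsilon\le\epsilon/4$. The two values of $\int g\,dx$ thus differ by at least $\epsilon/4$. As $\|\hat g-g\|_2\ge|\int(\hat g-g)\,dx|$, Le Cam's testing argument gives $R_\infty(\delta)\ge c\epsilon^2$. This completes the proof of (i).

\emph{Step 4: too few summaries.} Let $\rho=4\delta/\|\varphi\|_2$, and choose $J\asymp\delta^{-p/\beta}$ as in Step 3. For small $c_3$ we have $K\le J/2$. Given $h$, let $\theta$ be a vertex of the polytope $\Theta\cap[-1,1]^J$, with $\Theta$ as in (\ref{kernel}). At least $\dim\Theta\ge J/2$ coordinates of $\theta$ equal $\pm1$, so $\|b_\theta\|_2\ge2\delta$.

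Take $b=b_\theta$, $(t_0,t_1)=(0,1)$ and $P\in\{\bar P,5\bar P/4\}$. Both laws are in $\mathcal P_\delta$, and they share $F_0$, $F_1$ and $\mu$. With $\tilde\mu^{(s)}=\mu$ the data have the same distribution under both. The two log odds differ by a constant that is at least $\log(5/4)$. Hence $R_K(\delta)\ge c$. \qed

\medskip
\noindent{\it Proof of Corollary \ref{cor2}:} The upper bound follows from Theorem \ref{thm1}(i), Theorem \ref{thm2}(i), (\ref{nagler}) and (\ref{ent}).

Since $h$ is not almost everywhere constant, there is a smooth $b^0$ with $\int b^0dx=0$, $\|b^0\|_\beta=\rho_0/2$ and $\int hb^0dx\ne0$. Put $\Delta_0=\frac45|\int hb^0dx|$. Every law in our family has $\mu_1-\mu_0=(t_1-t_0)\int hb\,dx$.

Repeat the second application in Step 2 with this $b^0$ and $K=1$. All the laws used have $|\mu_1-\mu_0|\ge\Delta_0$, so the risk is at least $cn_*^{-r}$. Then repeat Step 3 with the single function $b=(\Delta/\Delta_0)b^0$ in place of the mixture. Both laws have $|\mu_1-\mu_0|\ge\Delta$, and their values of $\int g\,dx$ differ by at least $\epsilon/4$. By $\KL\le\chi^2$, their divergence is at most $Cm\epsilon^2\Delta^2/\Delta_0^2$. Taking $\epsilon^2$ to be a small multiple of $\min\{1,1/(m\Delta^2)\}$ gives the second term. \qed

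\end{document}
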